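# The Price of Topology Awareness: Sharp Limits on Distance-Based Generalization of Trained Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph neural networks (GNNs) are expected to predict well on nodes close to the training set. Su and Wu formalized this with a bound proportional to the distance to the training set times the distortion $\alpha$ of the embedding, treating the Lipschitz constant of the trained read-out as given. We determine the best constant in such a bound once training is taken into account. We consider all learning rules that stay inside a class of Rademacher complexity $B/\sqrt N$. These include GNNs of any width trained to optimality with weight decay, and ridge regression with any kernel. On the grid of side $m$ and dimension $D\ge3$, the optimal constant is, up to a factor $m^{\varepsilon}$,

$$\max\Big\{1,\ \Big(\frac{(m/\alpha)^{D-3}}{B^2}\Big)^{\frac1{D-1}},\ \Big(\frac{m^{D-3}}{B^2}\Big)^{\frac1{2D-4}}\Big\}.$$

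From dimension four on, the constant is therefore polynomially large for every representation, and it *increases* as the distortion decreases. On expanders with $n$ nodes it is $\Theta(\log n/\log\log n)$ over a wide range of $B$, which improves on a constant predictor by only a factor $\log\log n$.

## 1 Introduction

In semi-supervised learning on a graph, a model sees the labels of a few nodes and predicts the rest. The labelled nodes are rarely an independent sample. They may be concentrated in one region, or chosen by an active learning algorithm. One would therefore like a guarantee that holds for every training set and degrades gradually with the distance from it.

Su and Wu [1] proposed such a guarantee. They measure the *topology awareness* of a GNN by the distortion $\alpha$ of its embedding. They then bound the excess risk on a subgroup by $O(\alpha)$ times the subgroup's distance to the training set. This suggests that a more faithful embedding gives a better guarantee. However, the hidden constant contains the Lipschitz constant of the read-out, which is an outcome of training. Their analysis leaves the training process aside.

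Training normally controls a weight norm, and a bounded weight norm gives a Rademacher complexity independent of the width. We show that this kind of control conflicts with distance-based guarantees, and we find the size of the conflict. Our contributions are as follows.

1. **An obstruction on every graph** (Theorem 1). Suppose a learner has a good distance guarantee and stays in a class of small Rademacher complexity. Then every function in the class is almost constant on each large, well-connected region.

2. **The trade-off between awareness and generalization** (Theorem 2). On grids we determine the optimal constant as a function of size, distortion and capacity, with exact exponents in every dimension $D\ge 3$. The conflict begins at $D=4$. Its dependence on $\alpha$ is opposite to the one suggested by [1].

3. **The optimal constant on expanders** (Theorem 3). It is $\Theta(\log n/\log\log n)$.

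4. **Consequences for trained networks** (Corollary 1). The lower bounds apply to GNNs trained end to end, with any width, any input features and any data-dependent choice of weight decay.

## 2 Related Work

### 2.1 Topology Awareness of GNNs

Position-aware GNNs [2] and landmark embeddings [3] are designed to preserve shortest-path distances. Su and Wu [1] made distortion the measure of this ability and connected it with generalization. We use their measure and ask what it costs.

### 2.2 Generalization of GNNs

One family of bounds is expressed through distances between training and test data. It includes subgroup bounds [1,4], the core-set bound in active learning [5], and recent transport bounds [6,7]. A second family is expressed through weight norms and Rademacher complexity [8,9,10]. Our results say when one learner can have good bounds of both kinds. We know of no earlier lower bound for this question.

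Laws of robustness [11] also force large Lipschitz constants, but they do so by requiring the model to fit noise. Our labels are noiseless and smooth. Closer in spirit is the result that adversarially robust learning can require leaving the hypothesis class [12].

### 2.3 Lipschitz Learning on Graphs

Minimizing the Lipschitz constant gives a distance guarantee directly [13], at the price of a very large class [14]. Laplacian regularization degenerates when labels are few [15], as does $p$-Laplacian regularization for small $p$ [16]. These are the closest negative results. They concern particular regularizers, whereas ours cover every regularizer of bounded capacity and come with matching constructions.

Our proofs borrow the random-sign argument relating shattering to Rademacher complexity, the canonical-path method [17], and layer peeling [8,9].

## 3 Framework

### 3.1 Preliminaries

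Let $G$ be a connected graph with node set $V$, $n\ge2$ nodes, shortest-path distance $d$ and diameter $\Delta$. Labels are functions $y:V\to\mathbb R$, such as class scores. We write $\operatorname{Lip}(y)$ for the Lipschitz constant and $\operatorname{osc}(y)=\max y-\min y$.

A *learner* maps a nonempty training set $S\subseteq V$ and the data $y|_S$ to a predictor $\hat y:V\to\mathbb R$. Throughout, $\sigma_1,\sigma_2,\dots$ are independent uniform signs.

### 3.2 Structural Subgroups

**Definition 1 (distance guarantee).** A learner has *guarantee* $\Gamma\ge1$ if, for all $y$, $S$ and $v$,

$$|\hat y(v)-y(v)|\le \Gamma\,\operatorname{Lip}(y)\,\max\{1,d(v,S)\}.\tag{1}$$

Equivalently, the mean absolute error on every subgroup $U$ is at most $\Gamma\operatorname{Lip}(y)\max\{1,D_s(U,S)\}$. Here $D_s(U,S)=\max_{v\in U}d(v,S)$ is the group distance of [1].

The nearest-neighbour rule has guarantee $1$. Copying one training label to all nodes has guarantee $\Delta$, so $\Delta$ is the trivial value. The triangle inequality gives a sufficient condition:

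> **(∗)** Let $L=\operatorname{Lip}(y|_S)$. If $|\hat y-y|\le aL$ on $S$ and $\operatorname{Lip}(\hat y)\le bL$, then (1) holds with $\Gamma=a+b+1$.

### 3.3 Capacity Control

**Definition 2 (proper learner, capacity).** Let $\mathcal F\subseteq\mathbb R^V$. A learner is *proper for $\mathcal F$* if $\hat y\in\mathcal F$ whenever some member of $\mathcal F$ fits the data exactly. The class has *capacity at most $B$* if, for all $N$ and all nodes $v_i,v_i'$,

$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i=1}^N\sigma_i\big(f(v_i)-f(v_i')\big)\Big|\le B\sqrt N .$$

We use differences so that an unpenalized intercept is free. Taking $N=1$ shows that $\operatorname{osc}(f)\le B$ on $\mathcal F$.

A regularized risk minimizer is proper for every sublevel set of its regularizer (Section 5). Nothing is required of a learner on data that $\mathcal F$ cannot fit. In particular, the full model may be a universal approximator.

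### 3.4 Topology Awareness

As in [1], a map $h$ from $V$ to a Hilbert space has *distortion at most $\alpha$* if, for some $r>0$ and all $u,v$,

$$r\,d(u,v)\le\|h(u)-h(v)\|\le\alpha r\,d(u,v).$$

**Definition 3 (aware class).** A class $\mathcal F$ is *nontrivial* if it contains a function of oscillation at least $1$. It is *$\alpha$-aware* if it contains all read-outs $\langle w,h(\cdot)\rangle$ with $\|w\|\le1$, for some $h$ of distortion at most $\alpha$ whose image has diameter at least $1$.

Aware classes are nontrivial, and nontrivial classes have $B\ge1$.

Over an embedding of distortion $\alpha$, the interpolating read-out with the smallest Lipschitz constant has guarantee $\alpha+1$, by (∗). This is the bound of [1] in our notation. The question is whether anything like it survives capacity control.

## 4 Main Results

We first give the general obstruction, and then show that it is sharp on grids and on expanders. The proofs are in the appendices.

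### 4.1 Distance Guarantees Force Flat Predictors

A *routing of length $T$* on $U\subseteq V$ is a random walk in $G$, not necessarily Markov, with at most $T$ moves, whose two endpoints are independent and uniform in $U$.

**Theorem 1.** *Let a learner with guarantee $\Gamma$ be proper for a class $\mathcal F$ of capacity at most $B$. Suppose $U$ has a routing of length $T$ that meets each ball of radius $34\Gamma$ with probability at most $\beta$. Then for every $f\in\mathcal F$, every median $M$ of $f$ on $U$, and every $\tau>0$,*

$$\frac{|\{v\in U:|f(v)-M|\ge\tau\}|}{|U|}\le 400\,\beta\,\Big(\frac{BT}{\tau}\Big)^2 .$$

The reason is as follows. A function that changes across a well-connected region crosses some level along many distant edges. Label one endpoint of each such edge. These data are almost constant, so the learner must give both endpoints almost the same value. Its output therefore records which endpoints were labelled, and a class of small capacity cannot record many such choices.

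### 4.2 The Trade-off between Awareness and Generalization

Let $G$ be the grid $\{0,\dots,m-1\}^D$, with $m\ge2$ and $D\ge3$. Put

$$\Gamma_0=\max\Big\{1,\ \Big(\frac{(m/\alpha)^{D-3}}{B^2}\Big)^{\frac1{D-1}},\ \Big(\frac{m^{D-3}}{B^2}\Big)^{\frac1{2D-4}}\Big\}.\tag{2}$$

**Theorem 2.**

*(a) If a learner with guarantee $\Gamma$ is proper for an $\alpha$-aware class of capacity at most $B$, then $\Gamma\ge c_D\Gamma_0$, where $c_D>0$ depends only on $D$. If the class is only assumed nontrivial, the same holds with the middle term of (2) omitted.*

*(b) For every $\varepsilon>0$ there is $C=C(D,\varepsilon)$ with the following property. For all $\alpha,B\ge C$, some learner with guarantee $Cm^\varepsilon\Gamma_0$ is proper for an $\alpha$-aware class of capacity at most $B$.*

For bounded capacity, the optimal exponent of $m$ is as follows. The trivial exponent is $1$.

| $D$ | 3 | 4 | 5 | 10 | $\to\infty$ |
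|---|---|---|---|---|---|
| bounded distortion | 0 | 1/3 | 1/2 | 7/9 | 1 |
| unrestricted distortion | 0 | 1/4 | 1/3 | 7/16 | 1/2 |

The grid itself embeds with distortion $\sqrt D$, so the obstruction is not a lack of good embeddings. At bounded capacity, a guarantee of order $\alpha$ requires $\alpha\gtrsim m^{(D-3)/(2D-4)}$. Below that value, improving the distortion makes the best guarantee worse. In high dimension, a model with bounded distortion has almost the same exponent as a constant predictor.

This failure occurs next to the training set. The proof of Theorem 1 uses only the total error on nodes within one hop of $S$. Hence the middle term of (2) remains a lower bound even if $\Gamma\operatorname{Lip}(y)$ only has to bound the *mean* error over $S$ and its one-hop subgroup.

### 4.3 Small-World Graphs

Fix $\nu\ge3$ and $\delta>0$. An *expander* is a $\nu$-regular graph whose random walk has second eigenvalue at most $1-\delta$. Its diameter is $\Theta(\log n)$.

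**Theorem 3.** *There are $c,C>0$, depending on $\nu$ and $\delta$, such that the following hold on every sufficiently large expander.*

*(a) If a learner with guarantee $\Gamma$ is proper for a nontrivial class of capacity at most $n^c$, then $\Gamma\ge c\Delta/\log\Delta$.*

*(b) Some learner with guarantee $C\Delta/\log\Delta$ is proper for a nontrivial class of capacity at most $\Delta$.*

For the learners in (a), the right side of (1) exceeds the entire range of the labels after $O(\log\log n)$ hops.

## 5 A Case Study on GNNs Trained with Weight Decay

Let $x_v$ be arbitrary non-constant node features, centred and scaled to have diameter $1$, so that $\|x_v\|\le1$. They may include positional encodings or node identifiers. Consider $k\ge0$ layers, of any widths at least $2$:

$$h^{(0)}_v=x_v,\qquad h^{(j)}_v=\operatorname{ReLU}\Big(W_jh_v^{(j-1)}+W_j'\sum_uP_j(v,u)\,h_u^{(j-1)}\Big),\qquad f(v)=\langle w,h_v^{(k)}\rangle+b .$$

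Each $P_j$ is a fixed row-stochastic matrix. This covers mean aggregation, diffusion, and perceptron layers ($P_j=I$).

Let $\|\theta\|^2=\|w\|^2+\sum_j(\|W_j\|_F^2+\|W_j'\|_F^2)$. The *trained network* is any global minimizer of

$$\sum_{v\in S}\mathcal L(f(v),y(v))+\lambda\|\theta\|^2 .$$

Here $\mathcal L\ge0$, $\mathcal L(t,t)=0$, and $\lambda>0$ may depend on the data in any way. The case $k=0$ is regularized regression with an arbitrary kernel, such as a graph neural tangent kernel.

**Proposition 1.** *Let $\mathcal F_\Omega$ be the class of functions computed with $\|\theta\|^2\le\Omega$. The trained network is proper for $\mathcal F_\Omega$, and this class has capacity at most $2\cdot4^k(\Omega/(k+1))^{(k+1)/2}$. For $\Omega=2(k+1)$ it contains all unit read-outs of the features and has capacity at most $3\cdot6^k$.*

Theorems 2(a) and 3(a) now give the following.

**Corollary 1.** *Suppose the trained network has guarantee $\Gamma$.*

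1. *On the grid with $D\ge4$, we have $\Gamma\ge c\,m^{(D-3)/(2D-4)}$. If the features have distortion at most $\alpha$, then also $\Gamma\ge c\,(m/\alpha)^{(D-3)/(D-1)}$. The constant $c>0$ depends only on $D$ and $k$.*
2. *On large expanders, $\Gamma\ge c\log n/\log\log n$ for all depths $k\le c\log n$, where $c>0$ depends only on $\nu$ and $\delta$.*

The bound in terms of $\alpha$ also holds if the last layer can compute, with bounded weights, an embedding of distortion $\alpha$ and diameter at least $1$. It is enough that the network is able to compute this embedding, whether or not training selects it.

On grids, the proof applies the learner at most twice in succession. Part 1 therefore also covers any training method that, on realizable data, returns weights within a constant factor of the least interpolating norm.

## 6 Conclusion and Discussion

Distance-based and norm-based bounds place conflicting demands on a learner. The conflict is polynomial on grids of dimension at least four and almost total on expanders. On grids it grows with topology awareness. Consequently, proximity to the training set does not by itself certify the predictions of a norm-regularized GNN. A strong certificate requires a rule of much larger capacity, such as nearest-neighbour prediction or Lipschitz extension.

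### 6.1 Limitations and Future Work

Like the bound of [1], our results concern arbitrary training sets. They do not say that random or well-spread training sets fail. We treat real-valued labels with absolute error, and make no claim about the zero-one loss. Proposition 1 does not cover learned attention or arbitrary local minima.

The learners in Theorems 2(b) and 3(b) are built to prove sharpness and are not proposed as practical methods. We have not removed the factor $m^\varepsilon$ in Theorem 2(b).

## Appendix A. Proof of Theorem 1

The appendices use three standard facts. In the last two, $\mathcal T\subset\mathbb R^N$ is bounded and $X=\sup_{t\in\mathcal T}|\sum_i\sigma_it_i|$.

- **Extension** [18]. A real $L$-Lipschitz function on a subset of a metric space has an $L$-Lipschitz extension to the whole space.
- **Contraction** [19, Theorem 4.12]. If $\phi$ is $1$-Lipschitz and $\phi(0)=0$, then $\mathbb E\sup_{t\in\mathcal T}|\sum_i\sigma_i\phi(t_i)|\le2\,\mathbb EX$.
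- **Kahane's inequality** [19, Theorem 4.7]. $\mathbb EX^2\le C(\mathbb EX)^2$ for an absolute constant $C$.

Fix $f\in\mathcal F$. An ordered pair $(u,v)$ of adjacent nodes is a *$(t,\gamma)$-step* if $f(u)\le t<f(v)$ and $f(v)-f(u)\ge\gamma$. We call $u$ its lower endpoint.

**Lemma 1.** *For all $t\in\mathbb R$ and $\gamma>0$, the lower endpoints of the $(t,\gamma)$-steps can be covered by at most $12B^2/\gamma^2$ balls of radius $34\Gamma$.*

*Proof.* First consider only the steps with increment in $[\gamma,2\gamma)$. If there are any, then $\gamma\le B$. Take a maximal family of them whose lower endpoints are pairwise more than $34\Gamma$ apart. The balls of radius $34\Gamma$ around these endpoints cover all the lower endpoints under consideration.

Discard at most one step and arrange the rest in $N$ pairs $(u_i,v_i),(u_i',v_i')$. Suppose $N\ge1$. Define

$$(s_i,s_i')=\begin{cases}(v_i,u_i')&\text{if }\sigma_i=1,\\ (u_i,v_i')&\text{if }\sigma_i=-1,\end{cases}\qquad S=\{s_i,s_i':i\le N\}.$$

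The expectation of $\sigma_i(f(s_i)-f(s_i'))$ is the average of the two increments, so it is at least $\gamma$.

The nodes of $S$ are more than $34\Gamma-2\ge32\Gamma$ apart, and their values lie within $2\gamma$ of $t$. Hence $f|_S$ has an extension $y$ with $\operatorname{Lip}(y)\le\gamma/(8\Gamma)$. Let $\hat y$ be the learner's output on these data. By properness, $\hat y\in\mathcal F$. Since $d(u_i,s_i)\le1$ and $d(u_i',s_i')\le1$, inequality (1) gives

$$\sum_{i}\big(|\hat y(u_i)-f(s_i)|+|\hat y(u_i')-f(s_i')|\big)\le2N(\Gamma+1)\frac{\gamma}{8\Gamma}\le\frac{N\gamma}2 .$$

The nodes $u_i,u_i'$ do not depend on the signs. Therefore

$$B\sqrt N\ \ge\ \mathbb E\sum_i\sigma_i\big(\hat y(u_i)-\hat y(u_i')\big)\ \ge\ \frac{N\gamma}2 .$$

So $N\le4B^2/\gamma^2$, and the family has at most $2N+1\le9B^2/\gamma^2$ members. Apply this with $\gamma,2\gamma,4\gamma,\dots$ and sum. ∎

*Proof of Theorem 1.* We may assume $T\ge1$. Let $p$ be the fraction of $U$ on which $f\ge M+\tau$. With probability at least $p/2$, the routing starts where $f\le M$ and ends where $f\ge M+\tau$. On this event, the intervals $[f(u),f(v))$ of its ascending moves cover $[M,M+\tau)$. The moves with increment below $\gamma=\tau/(2T)$ cover length at most $\tau/2$.

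Choose $t$ uniformly in $[M,M+\tau)$, independently of the routing. The routing then contains a $(t,\gamma)$-step with probability at least $p/4$. By Lemma 1, this probability is at most $12\beta B^2/\gamma^2$. Hence $p\le192\beta(BT/\tau)^2$.

For the lower tail, use walks from $\{f\le M-\tau\}$ to $\{f\ge M\}$. ∎

## Appendix B. Proof of Theorem 2(a)

We first show that a learner turns a difference between two nodes into a difference between two large sets. This part holds on any graph. Let the learner have guarantee $\Gamma$ and be proper for $\mathcal F$.

Call a pair $(A,A')$ of nonempty sets *$\tau$-split* if there are $f\in\mathcal F$ and reals $\mu,\mu'$ with $\mu-\mu'=\tau>0$ such that $|f-\mu|\le\tau/4$ on $A$ and $|f-\mu'|\le\tau/4$ on $A'$.

**Lemma 2.**

*(i) If $\mathcal F$ is nontrivial, there are nodes $a,b$ with $d(a,b)\ge\Delta/2$ such that $(\{a\},\{b\})$ is $\tau$-split for some $\tau\ge1/3$.*

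*(ii) Let $(A,A')$ be $\tau$-split with $d(A,A')\ge\Delta/4$, and let $1\le r\le\Delta/(68\Gamma)$. There are $S\subseteq A$ and $S'\subseteq A'$, with $|S|\ge|A|/\Delta$ and $|S'|\ge|A'|/\Delta$, whose $r$-neighbourhoods are $\tau'$-split for some $\tau'\ge\tau/2$.*

*Proof.* (i) Every node is at distance at least $\Delta/2$ from one end of a fixed diameter. So any two nodes are joined by at most three jumps, each of length at least $\Delta/2$. Apply this to a maximizer and a minimizer of a function of oscillation at least $1$.

(ii) Cut each of the intervals $\mu\pm\tau/4$ and $\mu'\pm\tau/4$ into $\Delta$ equal parts. Let $S$ and $S'$ consist of the nodes whose values lie in a most populated part. Let $\mu_1,\mu_1'$ be the midpoints of these parts, and put $\tau'=\mu_1-\mu_1'\ge\tau/2$.

Values within $S$, or within $S'$, differ by at most $\tau'/\Delta$. Values across the two sets differ by at most $2\tau'$. So $f|_{S\cup S'}$ has an extension with Lipschitz constant at most $8\tau'/\Delta$. The learner's output $\hat y$ on these data lies in $\mathcal F$. For $v$ within distance $r$ of $S$,

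$$|\hat y(v)-\mu_1|\le(\Gamma+1)\frac{8\tau'r}{\Delta}+\frac{\tau'}{2\Delta}\le\frac{17\Gamma r\tau'}{\Delta}\le\frac{\tau'}4 .$$

The same estimate holds near $S'$, with $\mu_1'$. ∎

*Proof of Theorem 2(a).* For $D=3$ we have $\Gamma_0=1$, so let $D\ge4$. Constants depend only on $D$.

Let $U$ be a subcube with $\rho$ nodes per side. Route between two uniform nodes of $U$ by correcting one coordinate at a time. During each of the $D$ legs, the other $D-1$ coordinates are fixed, independent and uniform. So we may take $T=D\rho$ and $\beta=D(69\Gamma/\rho)^{D-1}$. By Theorem 1, every $f\in\mathcal F$ lies within

$$\omega(\rho)=C\,B\,\Gamma^{(D-1)/2}\rho^{-(D-3)/2}$$

of its median on $U$, except on a fraction at most $2^{-D-2}$ of $U$.

Suppose $U\subseteq U'$ are subcubes whose sides satisfy $\rho'\le2\rho$. The exceptional set of $U'$ occupies at most a quarter of $U$, so the two medians differ by at most $\omega(\rho')$. Enlarge $U$ by doubling until it is the whole grid. Since $D>3$, these differences sum geometrically. Thus the median on $U$ is within $C\omega(\rho)$ of a fixed global median.

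A ball of radius $r\le\Delta$ contains a subcube of side at least $r/D$. Suppose the values of some $f\in\mathcal F$ on one ball of radius $r$ exceed its values on another by at least $1/12$. It follows that

$$r^{D-3}\le C\,B^2\,\Gamma^{D-1}.\tag{3}$$

Now let $\mathcal F$ be nontrivial. If $\Gamma>\Delta/68$ we are done, because $\Gamma_0\le m$. Otherwise Lemma 2 gives two such balls with $r=\Delta/(68\Gamma)$. Then (3) yields $\Gamma^{2D-4}\ge c\,m^{D-3}/B^2$.

Finally, let $\mathcal F$ be $\alpha$-aware through $h$. Let $a,b$ attain the diameter $\chi\ge1$ of $h(V)$. The distortion bound makes $h$ $(\alpha\chi/\Delta)$-Lipschitz. The unit read-out $f$ in the direction $h(a)-h(b)$ has $f(a)-f(b)=\chi$. It therefore separates the balls of radius $\Delta/(4\alpha)$ around $a$ and $b$ by at least $\chi/2$. Then (3) yields $\Gamma^{D-1}\ge c\,(m/\alpha)^{D-3}/B^2$. ∎

## Appendix C. Proof of Theorem 2(b)

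**Outline.**

1. We define functions that are locally built by max and min from *sheets*. A sheet is linear, plus a slowly varying function of only $D-1$ coordinates.
2. These functions include the read-outs of a good embedding, and they have small capacity.
3. If such a function is much steeper than the data it fits, it can be flattened without losing this form.
4. After boundedly many flattenings the oscillation is negligible, which closes the class.

It suffices to achieve distortion $C\alpha$ and capacity $CB$ for arbitrary $\alpha,B\ge1$. Indeed, replacing $(\alpha,B)$ by $(\alpha/C,B/C)$ changes $\Gamma_0$ by only a constant factor. Constants below may depend on $D$, $\varepsilon$ and the parameter $R$. Put

$$\ell=\lceil m/\min\{\alpha,\Gamma_0\}\rceil,\qquad K=m^{\varepsilon/2},\qquad g=2K\Gamma_0 .$$

By (2),

$$1\le\ell\le m,\qquad m/\ell\le\min\{\alpha,g\},\qquad \ell^{D-3}\le CB^2\Gamma_0^{D-1}.\tag{4}$$

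Regard $V$ as a subset of $\mathbb R^D$ with the $\ell_1$ metric. For $z\in\mathbb Z^D$ define

$$\xi_z(x)=\|x/\ell-z\|_\infty,\qquad Q_z=\{x\in\mathbb R^D:\xi_z(x)\le3\},\qquad V_z=V\cap Q_z .$$

Every point has $\xi_z\le1/2$ for some $z$. In particular, every edge lies in some $V_z$.

An *$R$-sheet* is a function on $\mathbb R^D$ of the form

$$a(x)=\langle p,x\rangle+\psi(x_{-i}),\qquad |p_i|=\|p\|_\infty,\qquad \operatorname{Lip}(\psi)\le R\|p\|_\infty/g .$$

Here $x_{-i}$ omits coordinate $i$, and $\psi$ is continuous and multilinear on each cell of $g\mathbb Z^{D-1}$. We call $\|p\|_\infty$ the *slope*. Affine functions are sheets.

A *lattice polynomial* is an expression built from max and min. It commutes with every nondecreasing map applied to all its arguments.

A function $f:V\to\mathbb R$ is *$R$-simple* if there are $\mu\in\mathbb R$ and $A_z\ge0$, with $\sum_zA_z^2\le R$, such that on each $V_z$:

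- $|f-\mu|\le A_z$;
- $f$ equals a lattice polynomial in at most $R$ $R$-sheets of slope at most $A_z/\ell$.

**Lemma 3.** *There is an embedding $h$ of distortion at most $C\alpha$ and diameter at least $1$ whose unit read-outs are $R_0$-simple and $R_0$-Lipschitz, where $R_0$ depends only on $D$.*

*Proof.* Let $t_z=(2-\xi_z)_+$. Let $t_{z,i}(x)$ be $x_i/\ell-z_i$ clipped to $[-t_z(x),t_z(x)]$. Let $h$ have coordinates $2t_z$ and $2t_{z,i}$. Boundedly many of them are nonzero at any point, so $\|h(u)-h(v)\|\le C\,d(u,v)/\ell$.

Given $u,v$, choose $z$ with $\xi_z(u)\le1/2$. If $\xi_z(v)\le1$, no clipping occurs in $t_{z,i}$ at either point. Otherwise $t_z(u)-t_z(v)\ge1/2$. Thus

$$\|h(u)-h(v)\|\ge\min\{1,\,2\|u-v\|_\infty/\ell\}\ge d(u,v)/(Dm).$$

With (4), this gives the claims on distortion and diameter.

On $Q_z$, a read-out $\langle w,h\rangle$ is continuous and piecewise affine with boundedly many pieces. Such a function on a closed convex domain is a lattice polynomial in its affine pieces [20]. Take $\mu=0$. Let $A_z$ be $C$ times the norm of the coordinates of $w$ indexed by $\|z'-z\|_\infty\le5$. These sets of coordinates have bounded overlap, so $\sum_z A_z^2\le C$. ∎

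**Lemma 4.** *The class of $R$-simple functions has capacity at most $CB$.*

*Proof.* For a class $\mathcal H$, let $\operatorname{rad}(\mathcal H)$ be the supremum of $N^{-1/2}\,\mathbb E\sup_{f\in\mathcal H}|\sum_j\sigma_jf(v_j)|$ over all samples $v_1,\dots,v_N$. It is subadditive under sums and unions of classes. Read-outs of norm at most $s$, applied to features of norm at most $1$, have $\operatorname{rad}\le s$.

*Sheets.* Fix $z$ and $i$. Consider the $R$-sheets with distinguished coordinate $i$ and slope at most $1/\ell$ that take a value in $[-1,1]$ on $Q_z$. Write each as

$$a(\ell z)+\langle p,x-\ell z\rangle+\psi(x_{-i}),$$

where $\psi$ vanishes at $(\ell z)_{-i}$ and has Lipschitz constant at most $\eta=R/(\ell g)$. On $Q_z$, the first two terms have $\operatorname{rad}\le C$.

Let $\psi_\rho$ be the multilinear interpolant of $\psi$ on $\rho\mathbb Z^{D-1}$. Here $\rho=g,2g,\dots,\rho_*$, and $\rho_*$ is the first of these values that is at least $\ell$. Then

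$$\psi=\psi_{\rho_*}+\sum_{\rho<\rho_*}(\psi_\rho-\psi_{2\rho}).$$

At each scale the nodal basis functions are nonnegative and sum to one, so they form a feature vector of norm at most $1$. On $Q_z$, the term $\psi_{\rho_*}$ has $O(1)$ coefficients of size $O(\eta\rho_*)=O(1)$. The term $\psi_\rho-\psi_{2\rho}$ has $O((\ell/\rho)^{D-1})$ coefficients of size $O(\eta\rho)$. By $D\ge3$, $\rho\ge g$ and (4), its coefficient norm is at most

$$C\eta\rho\,(\ell/\rho)^{(D-1)/2}\le C\big(\ell^{D-3}/g^{D-1}\big)^{1/2}\le CB/K .$$

There are $O(\log m)=O(K)$ scales. So these sheets have $\operatorname{rad}\le CB$.

*One cube.* Let $\mathcal H_z$ be the class of functions $V_z\to[-1,1]$ that are lattice polynomials in at most $R$ $R$-sheets of slope at most $1/\ell$. Clipping each sheet to $[-1,1]$ does not change such a function. A sheet that takes no value in $[-1,1]$ on $Q_z$ becomes the constant $\pm1$ there.

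There are boundedly many lattice polynomials in at most $R$ variables, and max and min equal $(a+b\pm|a-b|)/2$. Repeated contraction therefore gives $\operatorname{rad}(\mathcal H_z)\le CB$.

*All cubes.* Assign each sample point to one $V_z$ containing it. Let $I_z$ be the set of indices assigned to $z$, and put $X_z=\sup_{\phi\in\mathcal H_z}|\sum_{j\in I_z}\sigma_j\phi(v_j)|$. If $f$ is $R$-simple, then $f-\mu\in A_z\mathcal H_z$ on $V_z$. So

$$\Big|\sum_j\sigma_j(f(v_j)-\mu)\Big|\le\sum_zA_zX_z\le\Big(R\sum_zX_z^2\Big)^{1/2}.$$

By Kahane's inequality, $\mathbb EX_z^2\le CB^2|I_z|$. Hence the right side has expectation at most $CB\sqrt N$. Apply this to both samples in Definition 2. ∎

**Lemma 5 (flattening).** *For every $R$ there is $R'=R'(R,D)$ with the following property. Let $f$ be $R$-simple, $S\neq\emptyset$, and $L=\operatorname{Lip}(f|_S)$. Then some $R'$-simple function $\tilde f$ satisfies $\operatorname{Lip}(\tilde f)\le R'gL$ and $|\tilde f-f|\le R'gL$ on $S$.*

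*Proof.* If $L=0$, take a constant. Otherwise extend $f|_S$ to an $L$-Lipschitz function $y$ on $\mathbb R^D$.

*Step 1: flatten each sheet.* Keep the sheets of slope at most $gL$. Let $a=\langle p,x\rangle+\psi(x_{-i})$ have slope $s>gL\ge2L$. The function $a-y$ is strictly monotone in $x_i$, at rate at least $s/2$, and is $Cs$-Lipschitz. So its zero set is the graph of a $C$-Lipschitz function of $x_{-i}$.

Let $y^*(x_{-i})$ be the value of $y$ on this graph, so that $\operatorname{Lip}(y^*)\le CL$. Put

$$\kappa=gL/s,\qquad a'(x)=\kappa\,a(x)+(1-\kappa)\,y^*(x_{-i}).$$

The function $a'-y$ vanishes on the same graph. It is strictly monotone in $x_i$ in the same direction, because $\kappa s=gL>L$. Hence

$$\operatorname{sign}(a'-y)=\operatorname{sign}(a-y)\quad\text{everywhere}.$$

For a lattice polynomial $\Phi$, the sign of $\Phi(a_1,a_2,\dots)-y$ depends only on the signs of the $a_j-y$. So after these replacements, the polynomial for $V_z$ still equals $f$ on $S\cap V_z$.

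The part $\kappa\psi+(1-\kappa)y^*$ of $a'$ is $CL$-Lipschitz. Replace it by its multilinear interpolant on $g\mathbb Z^{D-1}$. This does not increase its Lipschitz constant, and it changes its values by at most $CgL$. The result is a $C$-sheet of slope $gL$.

We obtain, for each $z$, a lattice polynomial $u_z$ in at most $R$ $C$-sheets of slope at most $\min\{gL,A_z/\ell\}$, with

$$|u_z-f|\le CgL\quad\text{on }S\cap V_z .\tag{5}$$

If $V_z$ is empty, take $u_z$ constant.

*Step 2: glue.* Let $\mu'$ be the point of $[\min_Sf,\max_Sf]$ nearest to $\mu$. Put $H_z=\min\{A_z,L\Delta\}$. Then $|f-\mu'|\le H_z$ on $S\cap V_z$. Define

$$E=\max_zH_z(2-\xi_z)_+,\qquad H_z^*=2\max_{\|z'-z\|_\infty\le11}H_{z'},\qquad G_z=H_z^*(2-\xi_z),$$

$$\tilde f(v)=\mu'+\max\Big\{-E(v),\ \max_{z:\,v\in V_z}\min\{u_z(v)-\mu',\,G_z(v)\}\Big\}.$$

Let $v\in S$, and choose $z$ with $\xi_z(v)\le1$. Both $E(v)$ and $G_z(v)$ are at least $H_z\ge|f(v)-\mu'|$. By (5), every term in the outer maximum is at most $f(v)-\mu'+CgL$. The term for this $z$ is at least $f(v)-\mu'-CgL$. So $|\tilde f-f|\le CgL$ on $S$.

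Where $3\le\xi_z\le9$, we have $G_z\le-H_z^*\le-E$. Therefore, on $V_{z_0}$, the inner maximum may be taken over the fixed set $\|z-z_0\|_\infty\le6$ without changing $\tilde f$. Each $\xi_z$ is a maximum of $2D$ affine functions. So on $V_{z_0}$, the function $\tilde f$ is a lattice polynomial in boundedly many $C$-sheets.

Put $A'_{z_0}=4\max\{A_z:\|z-z_0\|_\infty\le17\}$. These sheets have slope at most $A'_{z_0}/\ell$, and $|\tilde f-\mu'|\le A'_{z_0}$ on $V_{z_0}$. Also $\sum_z(A_z')^2\le C$. Thus $\tilde f$ is $R'$-simple for a suitable $R'$.

Finally, $H_z^*/\ell\le2L\Delta/\ell\le CgL$ by (4). So all the sheets are $CgL$-Lipschitz. Every edge lies in some $V_z$, and hence $\operatorname{Lip}(\tilde f)\le CgL$. ∎

*Proof of Theorem 2(b).* Put $J=\lceil(D+2)/\varepsilon\rceil$ and $R_{j+1}=R'(R_j,D)$. For $j<J$, let $\mathcal F_j$ be the class of $R_j$-simple functions with Lipschitz constant at most $R_0K^{-j}$. Let $\mathcal F_J$ be the class of all functions with oscillation at most $R_0Dn^{-1/2}$. It contains every $R_0K^{-J}$-Lipschitz function.

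Each member of $\mathcal F_J$ is a constant plus a vector of Euclidean norm at most $R_0D$. So $\mathcal F_J$ has bounded capacity. By Lemmas 3 and 4, the union $\mathcal F=\bigcup_{j\le J}\mathcal F_j$ is $C\alpha$-aware and has capacity at most $CB$.

Given data with Lipschitz constant $L$, the learner acts as follows.

- If a member of $\mathcal F_J$ fits the data, or no member of $\mathcal F$ does, it uses the nearest-neighbour rule. This rule does not increase oscillation.
- Otherwise it picks $f\in\mathcal F_j$, with $j<J$, that fits the data. If $\operatorname{Lip}(f)\le KR_{j+1}gL$, it outputs $f$.
- In the remaining case it outputs $\tilde f$ from Lemma 5. Then $\operatorname{Lip}(\tilde f)\le\operatorname{Lip}(f)/K$, so $\tilde f\in\mathcal F_{j+1}$.

This learner is proper for $\mathcal F$. By (∗), it has guarantee $CKg=2Cm^\varepsilon\Gamma_0$. ∎

## Appendix D. Proof of Theorem 3

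We use two standard properties of expanders [21], with constants depending on $\nu$ and $\delta$:

- For some $\vartheta>0$ and all integers $r\ge0$, the $r$-neighbourhood of a set $A$ has at least $\min\{e^{\vartheta r}|A|,n/2\}$ nodes.
- For some $T=O(\log n)$, all $T$-step transition probabilities of the lazy random walk are at least $1/(2n)$.

*Proof of (a).* Put $r=\lceil(2/\vartheta)\log\Delta\rceil$, and suppose that $\Gamma\le\Delta/(68r)$. Start from the nodes $a,b$ of Lemma 2(i), and apply Lemma 2(ii) $J=\lfloor\Delta/(8r)\rfloor$ times. This is permitted because the two sets stay within distance $\Delta/8$ of $a$ and $b$.

Since $e^{\vartheta r}/\Delta\ge e^{\vartheta r/2}$, each application replaces a set of size $s$ by one of size at least $\min\{e^{\vartheta r/2}s,n/2\}$. We end with two sets of size at least $n^{c_1}$, for a constant $c_1>0$. They are $\tau$-split by some $f\in\mathcal F$, with $\tau\ge2^{-J}/3=n^{-o(1)}$. On one of the two sets, $f$ is everywhere at least $\tau/4$ from its global median.

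Choose two independent uniform nodes, and join them by the $T$-step lazy walk conditioned on these endpoints. This routing has density at most $2$ with respect to the stationary walk. So we may take

$$\beta=2(T+1)\,\nu^{34\Gamma+1}/n=n^{-1+o(1)} .$$

Theorem 1 gives $n^{c_1}\le B^2n^{o(1)}$. This is false for large $n$ if $B\le n^{c_1/3}$. Hence $\Gamma>\Delta/(68r)$. ∎

*Proof of (b).* Put $r=\lfloor\frac14\log_\nu\Delta\rfloor$ and $q=\nu^r\le\Delta^{1/4}$. For each node $u$, at most $q$ nodes lie at distance less than $r$ from $u$. Number them $0,1,\dots$, starting with $u$. On the node $v$ with number $i$, set

$$\phi_u(v)=1-\frac{d(u,v)}r-\frac{i}{rq},$$

and set $\phi_u=0$ elsewhere. Then $\phi_u(u)=1$ and $\operatorname{Lip}(\phi_u)\le2/r$. The values on the support are positive and pairwise at least $1/(rq)$ apart.

Let $\mathcal F=\{\mu+t\phi_u:\mu\in\mathbb R,\ |t|\le1,\ u\in V\}$. It is nontrivial. Since $\|\phi_u\|_2\le\sqrt q$, its capacity is at most $2\sqrt q\le\Delta$.

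On constant data, and on data that $\mathcal F$ cannot fit, use the nearest-neighbour rule. Otherwise let $f=\mu+t\phi_u$ fit the data, and let $L$ be the Lipschitz constant of the data. There are two cases.

- Suppose $S$ contains at least two nodes of the support of $\phi_u$. Then $L\ge|t|/(2r^2q)$. Output $f$, whose Lipschitz constant is at most $4rqL$.
- Otherwise $S$ contains exactly one such node $s$, and at least one other node. Put $t'=f(s)-\mu$. Then $|t'|\le1$, and $|t'|\le L\,d(s,s')$ for all $s'\in S\setminus\{s\}$. Output $\mu+t'\phi_s$. Its Lipschitz constant is at most $2L\Delta/r$. Its training error vanishes at $s$ and at distance at least $r$ from $s$. Elsewhere on $S$ the error is at most $|t'|\le rL$.

The learner is proper for $\mathcal F$. By (∗), it has guarantee $O(\Delta/r+rq)=O(\Delta/\log\Delta)$. ∎

## Appendix E. Proof of Proposition 1

*Properness.* If parameters with $\|\theta\|^2\le\Omega$ fit the data, the minimum of the objective is at most $\lambda\Omega$. The loss is nonnegative, so every minimizer has $\|\theta\|^2\le\Omega$.

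*Capacity.* The intercept cancels in Definition 2. By positive homogeneity, we may normalize $w$ and each matrix $[W_j,W_j']$ to have Euclidean or Frobenius norm at most $1$. By the AM–GM inequality, this costs a factor at most $(\Omega/(k+1))^{(k+1)/2}$.

For normalized networks, put

$$e_j=\max_{v_1,\dots,v_N}\mathbb E\sup_\theta\Big\|\sum_i\sigma_ih^{(j)}_{v_i}\Big\| .$$

Then $e_0\le\sqrt N$. Let $\zeta_v$ be the concatenation of $h_v^{(j-1)}$ and $\sum_uP_j(v,u)h_u^{(j-1)}$. The squared row norms of $[W_j,W_j']$ sum to at most $1$. So homogeneity gives

$$\Big\|\sum_i\sigma_ih^{(j)}_{v_i}\Big\|\le\sup_{\|a\|\le1}\Big|\sum_i\sigma_i\operatorname{ReLU}\langle a,\zeta_{v_i}\rangle\Big| .$$

By contraction, the expected supremum of the right side is at most $2\,\mathbb E\sup_\theta\|\sum_i\sigma_i\zeta_{v_i}\|$. The first half of $\zeta$ contributes at most $e_{j-1}$ to this expectation. So does the second half, by Jensen's inequality with nodes $u_i$ drawn from $P_j(v_i,\cdot)$.

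Hence $e_j\le4e_{j-1}$, and $e_k\le4^k\sqrt N$. The two samples in Definition 2 give a further factor $2$.

*Read-outs.* Let $\|a\|\le1$. Give $W_1$ the rows $a$ and $-a$. Let the later layers copy these two coordinates, and take $w=(1,-1)$. Set all other weights to zero. This network computes $\langle a,x_v\rangle$ with $\|\theta\|^2\le2(k+1)$. For $k=0$, take $w=a$.

At $\Omega=2(k+1)$, the capacity bound is $2\sqrt2\,(4\sqrt2)^k\le3\cdot6^k$. ∎
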